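# The Cost of Stability in Least-Squares Learning of Linear Dynamical Systems: A Sharp Exponent in the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace methods fit a transition matrix to $n$ principal components of a centered sequence of length $\tau$. Requiring this matrix to be stable increases the squared reconstruction error. We determine how the smallest possible increase depends, in the worst case, on the condition number of the states. If the retained singular values are $s_1\ge\dots\ge s_n>0$ with $n\ge2$, the increase is at most
$$C\tau^{18}\,s_1^2\,(s_n/s_1)^{\frac{2n-2}{3n-4}},$$
where $C$ is an absolute constant. For every $n$, and every $\tau$ that is large enough in terms of $n$, we construct sequences showing that the exponent cannot be improved. The upper bound is constructive: it turns the weakest components into a feedback controller for the others. On an explicit two-dimensional family, the Weighted-Least-Square method and the methods that it builds on exceed the optimal increase by a factor of the order of the condition number.

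## 1 Introduction

Linear Dynamical Systems (LDSs) are a standard model for video and other time series. The usual learning procedure centers the observations, keeps $n$ principal components as states, and fits the transition matrix by Least Squares (LS) [Doretto *et al.*, 2003]. The fitted matrix may have an eigenvalue outside the unit disc, in which case synthesized sequences can diverge. Restricting the fit to stable matrices makes the problem non-convex and raises the squared error. We call the smallest possible increase the *cost of stability* and denote it by $\Delta^*$.

Many methods search for a good stable matrix. LB-1 [Lacy and Bernstein, 2002] restricts the search to contractions, and Constraint Generation (CG) [Siddiqi *et al.*, 2007] adds linear cuts until the solution becomes stable. [Huang *et al.*, 2016] traced the instability of the LS solution to a single term, which depends on the last frame. From this they derived Zero-Padding (ZP), a relative of the method in [Maciejowski, 1995], as well as Bound-Normalization (BN), the Weighted-Least-Square (WLS) method and its diagonal version DWLS. Later, [Mamakoukas *et al.*, 2020] reported much smaller errors from local descent on a parametrization due to [Gillis *et al.*, 2019]. [Jongeneel *et al.*, 2021] corrected the LS solution by a linear-quadratic feedback gain and proved statistical guarantees when the true system is stable. These works leave open how small $\Delta^*$ is. The guarantee supplied by ZP is of order $s_1^2$, the energy of the strongest component.

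In this paper, we show that $\Delta^*$ is also controlled by the weakest components. The rows of the transition matrix that predict them are cheap to change, so they can be replaced by a high-gain controller. For a general regression problem this helps very little in high dimension (Remark 1). For a single sequence, the structure found in [Huang *et al.*, 2016] reduces the controller design to one scalar Bézout equation, and the necessary gain can be estimated sharply. We know of no earlier bound on $\Delta^*$ that vanishes with $s_n/s_1$.

Our contributions are as follows. Put $\nu_n=(2n-2)/(3n-4)$, so that $\nu_2=1$, $\nu_3=4/5$, $\nu_4=3/4$ and $\nu_n\to2/3$.

i) For every centered sequence with $n\ge2$, we construct a stable matrix whose extra error is at most $C\tau^{18}s_1^2(s_n/s_1)^{\nu_n}$. Theorem 1 gives a more general bound that uses the $r$ weakest components.

ii) We prove a lower bound $c_ns_1^2(s_n/s_1)^{\nu_n}$ in the worst case, for every $n\ge2$, every $\tau\ge\tau_0(n)$ and every condition number. For fixed $r\ge2$, the upper and lower exponents agree in the limit $n\to\infty$ (Theorem 2).

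iii) We give a two-dimensional family on which the extra errors of ZP, BN, LB-1, CG, WLS and DWLS are $\Omega(s_1/s_2)$ times the optimum. On this family, a small extra error also forces a transition matrix of large norm (Theorem 3).

The analytic tools come from the corona problem [Carleson, 1962]. We use the $\bar\partial$ construction of [Hörmander, 1967], which also underlies Wolff's proof of the corona theorem, and transfer functions of contractions [Sz.-Nagy and Foias, 1970]. For polynomials of fixed degree that are never simultaneously smaller than $\delta$, [Fricain *et al.*, 2023] bound the Bézout solutions by $O(\delta^{-2})$. Examples in which a multiple root forces an exponent close to 2 are known [Tolokonnikov, 1981; Fricain *et al.*, 2022], and our lower bound uses the same mechanism. Here the two functions may also be perturbed, at a price. We prove all the Bézout estimates that we need.

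Section 2 fixes the notation. Section 3 analyzes the LS solution, and Section 4 constructs the stable matrix. Section 5 gives the lower bounds and examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Linear Dynamical Systems

A *state sequence* is a matrix $X=[x_1,\dots,x_\tau]=SV^{\mathrm T}$, where
$$S=\operatorname{diag}(s_1,\dots,s_n),\qquad s_1\ge\dots\ge s_n>0,$$
and $V\in\mathbb R^{\tau\times n}$ has orthonormal columns, each summing to zero. These are exactly the outputs of centering followed by a truncated singular value decomposition. We assume $n\ge2$, so $\tau\ge n+1\ge3$.

Let $X_0=[x_1,\dots,x_{\tau-1}]$ and $X_1=[x_2,\dots,x_\tau]$. The LS solution $A_l$ minimizes $J^2(A)=\|X_1-AX_0\|_F^2$. Write $v_t^{\mathrm T}$ for row $t$ of $V$, and put
$$v=v_\tau,\qquad h=\|v\|^2,\qquad \gamma=\sqrt{1-h},\qquad b=\gamma^{-2}.$$
Appending the constant unit column to $V$ shows that $h\le1-1/\tau$, which is Theorem 1 of [Huang *et al.*, 2016]. Hence $1\le b\le\tau$. The number $b$ is their bound $b_1$ on the spectral radius $\rho(A_l)$.

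With $F=\sum_{t<\tau}v_{t+1}v_t^{\mathrm T}$ and $G=I-vv^{\mathrm T}$, we have $A_l=SLS^{-1}$, where $L=FG^{-1}$.

### 2.2 Learning Stable LDSs

A real matrix $A$ is *stable* if $\rho(A)\le1$. Define
$$\Delta(A)=J^2(A)-J^2(A_l)=\|(A-A_l)X_0\|_F^2,\qquad \Delta^*=\min_{\rho(A)\le1}\Delta(A).$$
The normalized error reported in [Huang *et al.*, 2016] is $\Delta(A)/J^2(A_l)$. For every $M$,
$$\Delta(SMS^{-1})=\|S(M-L)G^{1/2}\|_F^2\le\|S(M-L)\|_F^2. \tag{1}$$

In Sections 3 and 4, the symbol $\lesssim$ hides an absolute constant. Unmarked norms are Euclidean or spectral, and $e_j$ is a standard basis vector.

## 3 Feedback Analysis on the LS Solution

### 3.1 The Feedback Form of $A_l$

Put $d=Fv/\gamma$ and $D=\|Sd\|$. Since $G^{-1}=I+bvv^{\mathrm T}$,
$$L=F+dv^{\mathrm T}/\gamma. \tag{2}$$

**Lemma 1.** *The matrix $T=\begin{pmatrix}F&d\\ v^{\mathrm T}&-\gamma\end{pmatrix}$ is a contraction, and $\|L\|\le1/\gamma$. Moreover, $|z^*Fz|\le1-\tau^{-2}$ for every complex unit vector $z$.*

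*Proof.* The matrix $F$ is the product of a contraction and the first $\tau-1$ rows of $V$. Hence $\|Fz\|^2\le z^{\mathrm T}Gz$ for real $z$, which gives $\|L\|\le1/\gamma$. Applying the same inequality to $z+vw/\gamma$ gives
$$\|Fz+dw\|^2\le\|z\|^2-(v^{\mathrm T}z)^2+2\gamma w\,v^{\mathrm T}z+hw^2=\|z\|^2+w^2-(v^{\mathrm T}z-\gamma w)^2.$$
So $T$ is a contraction.

For a complex unit vector $z$, the vector $a=Vz$ is also a unit vector. The largest adjacency eigenvalue of the path on $\tau$ vertices is $2\cos\frac{\pi}{\tau+1}$, so
$$|z^*Fz|\le\sum_{t<\tau}|a_{t+1}||a_t|\le\cos\frac{\pi}{\tau+1}\le1-\frac2{(\tau+1)^2}\le1-\tau^{-2}.\qquad\square$$

In particular, $D\le s_1$. The ZP solution $A_{zp}=SFS^{-1}$ is stable, and Eqs. (1) and (2) give
$$\Delta(A_{zp})=hD^2. \tag{3}$$

Fix $1\le r\le n-1$, and put
$$m=n-r,\qquad p=2-1/m,\qquad \sigma=s_{m+1}.$$
We call the first $m$ coordinates *strong* and the last $r$ *weak*. Let $[F_{11},F_{12}]$ and $d_1$ be the strong rows of $F$ and $d$, and split $v=(y,\hat y)$ accordingly. Define
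$$o(\zeta)=y^{\mathrm T}(I-\zeta F_{11})^{-1},\qquad f_j=\hat y_j+\zeta\,o\,F_{12}e_j\quad(1\le j\le r),\qquad \theta_0=-\gamma+\zeta\,o\,d_1.$$

Let $\Omega$ be the open disc of radius $1+1/(2\tau^2)$ centered at zero. By Lemma 1, $\operatorname{Re}z^*(I-\zeta F_{11})z\ge1/(2\tau^2)$ for unit $z$ and $\zeta\in\overline\Omega$. These functions are therefore holomorphic near $\overline\Omega$, and
$$\|o\|\le2\tau^2,\qquad |f_j|,\ |\theta_0|\le3\tau^2\quad\text{on }\overline\Omega. \tag{4}$$

On the unit disc we have the better bound
$$|f_j(\zeta)|,\ |\theta_0(\zeta)|\le1\qquad(|\zeta|\le1). \tag{5}$$
To see this, take $a\in\mathbb C^{r+1}$, $0<|\zeta|\le1$ and $z=\zeta(I-\zeta F_{11})^{-1}[F_{12},d_1]a$. The strong rows and the last row of $T$ map $(z,a)$ to $\big(z/\zeta,\ (f_1,\dots,f_r,\theta_0)a\big)$. Eq. (5) follows because $T$ is a contraction.

### 3.2 The Upper Bound on the Bézout Solution

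Fix $R\ge2$ and $0<\eta\le\gamma/8$, and put $\delta=\eta/(24n^2)$. Let $\mathcal G$ be the grid of spacing $2\delta$ in $[-\eta,\eta]^2$. For $(\alpha,\beta)\in\mathcal G$, define
$$\varphi=\sum_{j=1}^r(R\zeta)^{j-r}f_j,\qquad f=\zeta^r(\varphi-\alpha),\qquad \theta=\theta_0-\beta,\qquad \Phi=\sqrt{|f|^2+|\theta|^2}.$$
The function $f$ is holomorphic at zero. We first choose the grid point so that $f$ and $\theta$ are never both small.

**Lemma 2.** *Some $(\alpha,\beta)\in\mathcal G$ satisfies $\Phi\ge(\gamma/4)^r\max(\delta,|\theta|)$ on $\overline\Omega$.*

*Proof.* The functions $\varphi$ and $\theta_0$ are quotients of real polynomials of degree at most $n$, with common denominator $\zeta^{r-1}\det(I-\zeta F_{11})$. There are $(2n+1)(n+1)$ products $\varphi^i\theta_0^j$ with $i+j\le2n$. They lie in a real vector space of dimension at most $2n^2+1$. Hence $Q(\varphi,\theta_0)\equiv0$ for some nonzero real polynomial $Q$ of degree at most $2n$.

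Let $(\alpha_0,\beta_0)$ maximize $|Q|$ on $[-\eta,\eta]^2$, and normalize the maximum to 1. Markov's inequality states that a real polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le(k^2/\eta)\max|P|$ on $[-\eta,\eta]$. Thus
$$|\partial_1^i\partial_2^jQ(\alpha_0,\beta_0)|\le(4n^2/\eta)^{i+j}.$$
By Taylor's formula, complex changes of modulus at most $2\delta$ in the two arguments change $Q$ by at most $e^{2/3}-1<1$. So $Q$ has no zero in that polydisc. For the grid point $(\alpha,\beta)$ nearest to $(\alpha_0,\beta_0)$, it follows that
$$\max(|\varphi-\alpha|,|\theta|)>\delta\quad\text{on }\overline\Omega\setminus\{0\}.$$

By Eq. (5) and the Schwarz lemma, $|\theta_0+\gamma|\le2|\zeta|$ on the unit disc. Hence $|\theta|\ge3\gamma/8>\delta$ for $|\zeta|\le\gamma/4$. Wherever $|\theta|<\delta$, we therefore have $|\zeta|>\gamma/4$ and $|f|\ge(\gamma/4)^r\delta$. Elsewhere, $\Phi\ge|\theta|$ suffices. $\square$

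**Lemma 3.** *For this grid point, there are holomorphic functions $g,\tilde g$ on $\Omega$ with $fg+\theta\tilde g=1$ and*
$$\Gamma:=\max_{|\zeta|\le1}|g(\zeta)|\lesssim\tau^8(4/\gamma)^{2r}\delta^{-p}.$$

*Proof.* We first estimate $\mathcal I=\int_\Omega\Phi^{-4}$, where integrals are taken with respect to area. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $F_{11}+d_1y^{\mathrm T}/(\gamma+\beta)$. The matrix determinant lemma gives
$$\theta=-(\gamma+\beta)\frac{\prod_i(1-\zeta\lambda_i)}{\det(I-\zeta F_{11})}.$$
The denominator has modulus at most $2^m$ on $\Omega$. So $|\theta(\zeta)|\le t$ implies $|1-\zeta\lambda_i|\le t':=2(2t/\gamma)^{1/m}$ for some $i$.

If $t'\le1/2$, then $|\lambda_i|\ge1/4$, and $\zeta$ lies within $4t'$ of $1/\lambda_i$. If $t'>1/2$, all of $\Omega$ lies in a disc of radius $4t'$. In both cases,
$$\operatorname{area}\{\zeta\in\Omega:|\theta|\le t\}\lesssim m\gamma^{-2}t^{2/m}.$$
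Lemma 2 now gives
$$\mathcal I\le(4/\gamma)^{4r}\int_\delta^\infty4t^{-5}\operatorname{area}\{|\theta|\le t\}\,dt\lesssim(4/\gamma)^{4r}m\gamma^{-2}\delta^{-2p}. \tag{6}$$

Put $\omega=\overline{(\theta f'-f\theta')}/\Phi^4$. Direct differentiation shows that
$$\bar\partial(\bar f/\Phi^2)=\theta\omega,\qquad \bar\partial(\bar\theta/\Phi^2)=-f\omega.$$
The Cauchy transform $U(\zeta)=\pi^{-1}\int_\Omega\omega(w)/(\zeta-w)$ satisfies $\bar\partial U=\omega$ on $\Omega$ and $\|U\|_{L^1(\Omega)}\lesssim\|\omega\|_{L^1(\Omega)}$. Hence
$$g=\bar f/\Phi^2-\theta U,\qquad \tilde g=\bar\theta/\Phi^2+fU$$
are holomorphic and satisfy $fg+\theta\tilde g=1$.

The rational function $q=f/\theta$ has degree at most $n$. By the area formula on the Riemann sphere,
$$\int_\Omega\frac{|\theta f'-f\theta'|^2}{\Phi^4}=\int_\Omega\frac{|q'|^2}{(1+|q|^2)^2}\le\pi n.$$
The Cauchy–Schwarz inequality gives $\|\omega\|_{L^1(\Omega)}\le\sqrt{\pi n\mathcal I}$. By Eq. (4), $\Phi\lesssim\tau^2$ on $\Omega$. Hence $\int_\Omega\Phi^{-1}\lesssim\tau^2\sqrt{\mathcal I}$, and so $\|g\|_{L^1(\Omega)}\lesssim\tau^2\sqrt{n\mathcal I}$.

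The mean value property on discs of radius $1/(2\tau^2)$ yields $\Gamma\lesssim\tau^6\sqrt{n\mathcal I}$. Now apply Eq. (6), together with $\sqrt{nm}\le\tau$ and $\gamma^{-1}\le\tau$. $\square$

## 4 The Weak-Component Feedback Method

### 4.1 Formulation

Consider a system with strong state $z_t\in\mathbb R^m$, weak state $\xi_t\in\mathbb R^r$ and scalar input $u_t$:
$$\begin{aligned}
z_{t+1}&=F_{11}z_t+F_{12}\xi_t+d_1w_t,\\
(\gamma+\beta)w_t&=y^{\mathrm T}z_t+\hat y^{\mathrm T}\xi_t-\alpha\,\xi_{r,t},\\
\xi_{1,t+1}&=Ru_t,\qquad \xi_{j,t+1}=R\,\xi_{j-1,t}\quad(2\le j\le r).
\end{aligned}\tag{7}$$
By Eq. (2), the first two lines reproduce the strong rows of $L$ when $\alpha=\beta=0$. The last line replaces the weak rows by a chain of amplifiers.

Eliminating $w_t$ gives a state matrix $M_0$ and the input vector $a=Re_{m+1}$. We close the loop by the classical minimum-energy feedback [Kwakernaak and Sivan, 1972].

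**Lemma 4.** *Suppose that from every real unit initial state, some real input of $\ell^2$ norm at most 2 keeps the trajectory of $(M_0,a)$ bounded. Then $M_0+ak^{\mathrm T}$ is stable for some real $k$ with $\|k\|\le2$.*

*Proof.* Use an orthogonal change of coordinates to make $M_0$ block upper triangular, with the eigenvalues of modulus greater than 1 forming the last block $M_u$. If there are none, take $k=0$. Let $a_u$ and $\chi$ be the corresponding parts of the input vector and the initial state.

Boundedness forces $\chi=-\sum_{t\ge0}M_u^{-t-1}a_uu_t$. This equation is solvable for every $\chi$, so its Gramian $W$ is invertible. The Gramian satisfies
$$M_uWM_u^{\mathrm T}=W+a_ua_u^{\mathrm T}. \tag{8}$$
The input of least norm begins with
$$u_0=-a_u^{\mathrm T}M_u^{-\mathrm T}W^{-1}\chi. \tag{9}$$
Let $k$ represent this linear functional of the initial state. The hypothesis gives $\|k\|\le2$. The closed loop remains block triangular, with its first block unchanged. By Eq. (8), its last block is $WM_u^{-\mathrm T}W^{-1}$, which is stable. $\square$

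**Lemma 5.** *Take the grid point of Lemma 2. If $R\ge6/\gamma$ and $R^r\ge4\tau^2(3/\gamma)^r\Gamma$, then Lemma 4 applies, and $A=S(M_0+ak^{\mathrm T})S^{-1}$ satisfies*
$$\Delta(A)\le9b^2\eta^2D^2+9rR^2\sigma^2. \tag{10}$$

*Proof.* Fix a real unit initial state, and use generating functions such as $u(\zeta)=\sum_tu_t\zeta^t$. The last line of Eq. (7) gives
$$\xi_j(\zeta)=(R\zeta)^ju+\sum_{i\le j}(R\zeta)^{j-i}\xi_{i,0}.$$
Solving the first line for $z(\zeta)$ turns the second line into
$$o\,z_0+R^rfu+\sum_{i=1}^r\xi_{i,0}H_i+\theta w=0, \tag{11}$$
where $H_i=\sum_{j=i}^r(R\zeta)^{j-i}f_j-\alpha(R\zeta)^{r-i}$. Observe that
$$\zeta^iH_i=R^{r-i}f-E_i,\qquad E_i=\sum_{j<i}R^{j-i}\zeta^jf_j.$$
By Eq. (5), $|E_i|\le1$ on the unit disc.

Put $\iota=(1-\theta/\theta(0))/\zeta$. This function is holomorphic on $\Omega$. Since $|\theta(0)|\ge7\gamma/8$, the maximum principle gives $|\iota|\le3/\gamma$ on the unit disc. Choose
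$$u=-\sum_i\xi_{i,0}(\iota/R)^i-R^{-r}g\Big(o\,z_0-\sum_i\xi_{i,0}\,\iota^iE_i\Big).$$
Modulo $\theta$, we have $fg\equiv1$ and $\zeta\iota\equiv1$. The sum of the first three terms in Eq. (11) is therefore divisible by $\theta$. Hence Eq. (11) has a solution $w$ that is holomorphic on $\Omega$.

On the unit disc,
$$|u|\le1+R^{-r}\Gamma\big(2\tau^2+2(3/\gamma)^r\big)\le2.$$
Thus the input has $\ell^2$ norm at most 2, and $\xi$ and $w$ are square summable. Lemma 1 gives
$$\|z_{t+1}\|^2\le\|z_t\|^2+\|\xi_t\|^2+|w_t|^2,$$
so the trajectory is bounded. Taking real parts verifies the hypothesis of Lemma 4.

The strong rows of $M_0+ak^{\mathrm T}-L$ form the matrix
$$d_1\Big[\Big(\frac1{\gamma+\beta}-\frac1\gamma\Big)v^{\mathrm T}-\frac{\alpha}{\gamma+\beta}e_n^{\mathrm T}\Big].$$
The bracket has norm at most $3b\eta$. Each weak row has norm at most $2R+1/\gamma\le3R$. Eq. (10) follows from Eq. (1). $\square$

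### 4.2 Algorithm

Algorithm 1 balances the two terms of Eq. (10). It uses a sufficiently large absolute constant $C_0\ge48$. In exact arithmetic, it requires $O(n^4)$ Schur decompositions and Stein equations.

> **Algorithm 1** Stabilization by weak-component feedback
>
> **Input:** $S$, $V$, $r$.
>
> 1. Compute $\kappa=(\tau^{15}D^p\sigma^r)^{1/(r+p)}$. If $\kappa\ge D$, return $A_{zp}$.
> 2. Set $\eta=\gamma\kappa/(8D)$ and $R=C_0\kappa/(\gamma^3\sigma)$.
> 3. For each $(\alpha,\beta)\in\mathcal G$, form the system (7) and compute $k$ from Eqs. (8) and (9). Skip the point if $W$ is singular.
> 4. Return the candidate $S(M_0+ak^{\mathrm T})S^{-1}$ with the smallest error.

**Theorem 1.** *For every state sequence and every $1\le r\le n-1$, Algorithm 1 returns a stable matrix $A$ with*
$$\Delta^*\le\Delta(A)\lesssim b^3r\,\big(\tau^{15}D^p\sigma^r\big)^{2/(r+p)},$$
*where $p=2-1/(n-r)$ and $\sigma=s_{n-r+1}$.*

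*Proof.* If $\kappa\ge D$, use Eq. (3). Otherwise $\eta\le\gamma/8$ and
$$(\kappa/\sigma)^r=\tau^{15}(D/\kappa)^p\ge1.$$
In particular, $R\ge6/\gamma$. Since $\delta=\gamma\kappa/(192n^2D)$ and $p\le2$, we have $\delta^{-p}\lesssim\tau^5(D/\kappa)^p$. Lemma 3 gives
$$4\tau^2(3/\gamma)^r\Gamma\lesssim(48/\gamma^3)^r\tau^{15}(D/\kappa)^p=(48/C_0)^rR^r.$$
For a large enough absolute $C_0$, Lemma 5 therefore applies to some grid point. Eq. (10) bounds the extra error of that candidate by $b\kappa^2+9C_0^2rb^3\kappa^2$. Every candidate is stable by the proof of Lemma 4. $\square$

Taking $r=1$ gives $2/(1+p)=\nu_n$. Since $D\le s_1$ and $b\le\tau$, we obtain the first corollary.

**Corollary 1.** *Every state sequence satisfies $\Delta^*\lesssim\tau^{18}s_1^2(s_n/s_1)^{\nu_n}$.*

With logarithmically many weak components, both $s_1$ and the explicit power of $\tau$ disappear.

**Corollary 2.** *If $r\le n-1$ and $2^r\ge\tau s_1/s_{n-r+1}$, then $\Delta^*\lesssim b^3r\,s_{n-r+1}^2$.*

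*Proof.* We have $\kappa/\sigma\le\big(\tau^{15}(s_1/\sigma)^p\big)^{1/(r+p)}\le2^{15}$. $\square$

**Remark 1.** The single-sequence structure is essential. Consider unrelated input–output pairs with $X_0X_0^{\mathrm T}=S^2$ and $X_1=2X_0$. Every stable $A$ satisfies $|\det(A-2I)|\ge1$, so the arithmetic–geometric mean inequality gives
$$\Delta(A)=\|(A-2I)S\|_F^2\ge n(\det S)^{2/n}.$$
With one weak component, the exponent is then at most $2/n$. For a single sequence it always exceeds $2/3$.

## 5 Lower Bounds and Examples

In Sections 5.1 and 5.2, the constants $c>0$ and $C$, and those in $O(\cdot)$, depend only on $n$. They may change from line to line. Let $N$ be the $m\times m$ shift, with $Ne_i=e_{i+1}$ and $Ne_m=0$, and put $A_0=2I+N$.

### 5.1 Hard Sequences

We first realize a Jordan block, together with a prescribed small coupling, as the LS solution of a centered sequence.

**Lemma 6.** *There is $\tau_0=\tau_0(n)$ with the following property. Let $\tau\ge\tau_0$ and $0<\sigma\le1$, and let $B\in\mathbb R^{m\times r}$ satisfy $\|B\|\le c$. Then there is a state sequence of length $\tau$ with $S=\operatorname{diag}(I_m,\sigma I_r)$ for which every $A$ is similar to a matrix $M=\begin{pmatrix}\tilde A&\tilde B\\ K&\Xi\end{pmatrix}$ satisfying*
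$$\Delta(A)\ge c\big(\|\tilde A-A_0\|^2+\|\tilde B-B\|^2+\sigma^2\|K\|^2+\sigma^2\|\Xi\|^2\big). \tag{12}$$

*Proof.* For an $m\times m$ matrix $H$, put
$$\bar z(H)=\sum_{t=0}^mH^te_1,\qquad E(H)=\sum_{t=0}^{m-1}(H^te_1)(H^te_1)^{\mathrm T}.$$
The matrix $E(A_0)$ is positive definite because $e_1$ is cyclic for $A_0$. Consider the equation
$$(H-A_0)E(H)=\lambda A_0\bar z(H)\bar z(H)^{\mathrm T}+2A_0BB^{\mathrm T}. \tag{13}$$
At $\lambda=0$ and $B=0$, it has the solution $H=A_0$, and its derivative in $H$ is invertible there. By the implicit function theorem, we can fix a positive integer $\ell$ such that, for $\lambda=1/\ell$ and all small $B$, there is a solution with $H=O(1)$ and $E(H)\succeq cI$.

Concatenate the following blocks of frames in $\mathbb R^m\times\mathbb R^r$, in the order given:

- for each $j\le r$ and each choice of sign, the block $0,\ \pm(0,e_j),\ \pm(Be_j,0)$;
- $\ell$ copies of the block $0,\ (-\bar z(H)/\ell,\,0)$;
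- the block $0,\ (e_1,0),\ (He_1,0),\dots,(H^me_1,0)$.

Prepend zero frames to reach length $\tau$, and call the result $Z$. Its frames sum to zero.

The LS solution for $Z$ is $L_0=\begin{pmatrix}A_0&B\\0&0\end{pmatrix}$. Indeed, zero regressors contribute nothing to the normal equations, and the regressors $\pm(0,e_j)$ have zero residual. All other regressors, and their successors, have zero weak part. Their normal equations are exactly Eq. (13).

We have $ZZ^{\mathrm T}=\operatorname{diag}(\Sigma,2I)$ with $cI\preceq\Sigma\preceq CI$. The first $\tau-1$ columns $Z_0$ satisfy $Z_0Z_0^{\mathrm T}\succeq cI$. Put $\Lambda=\operatorname{diag}(\Sigma^{-1/2},\,2^{-1/2}\sigma I)$ and $X=\Lambda Z$. Then $X$ is a state sequence with the required $S$. For $M=\Lambda^{-1}A\Lambda$,
$$\Delta(A)=\|\Lambda(M-L_0)Z_0\|_F^2,$$
which implies Eq. (12). $\square$

### 5.2 The Lower Bound on the Cost of Stability

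Assume that $r=1$ or $m>r^2$, and define
$$p'=\begin{cases}2-1/m,&r=1,\\ 2-2r^2/m,&r\ge2.\end{cases}$$
For small $\varepsilon>0$, choose the coupling
$$Be_j=\varepsilon^{m-jr}N^{jr}e_1\qquad(1\le j\le r).$$
It tends to zero with $\varepsilon$; when $m=r=1$, it is zero.

**Lemma 7.** *Let $\varepsilon\le c$ and $R\ge1$. Suppose that $M=\begin{pmatrix}\tilde A&\tilde B\\K&\Xi\end{pmatrix}$ is stable and*
$$\|\tilde A-A_0\|,\ \|\tilde B-B\|\le\varepsilon^m,\qquad \|K\|,\ \|\Xi\|\le R.$$
*Then $R^r\ge c\,\varepsilon^{-mp'}$.*

*Proof.* For polynomials and polynomial matrices, $\|\cdot\|$ and $O(\cdot)$ refer to the largest modulus of a coefficient. Put $\tilde N=\tilde A-2I$ and
$$P(s)=\det((s+2)I-M),\qquad a(s)=\det(sI-\tilde N)=s^m+O(\varepsilon^m).$$
The roots of $P$ have modulus between 1 and 3. Hence $P=O(1)$ and $|P(0)|\ge1$.

The Krylov matrix $[e_1,\tilde Ne_1,\dots,\tilde N^{m-1}e_1]$ equals $I+O(\varepsilon^m)$. We can therefore write $\tilde Be_j=\psi_j(\tilde N)e_1$, where the polynomials $\psi_j$ have degree at most $m$ and
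$$\psi_j(s)=\varepsilon^{m-jr}s^{jr}+O(\varepsilon^m). \tag{14}$$
With $\mu=\varepsilon^{m-r^2}$, both $\psi_j$ and $\tilde B$ are $O(\mu)$.

Put $\mathcal H=(s+2)I-\Xi$ and $Y=\operatorname{adj}(\mathcal H)K$. The entries of $Y$ have degree less than $r$, and $Y=O(R^r)$. Expanding the determinant in the entries of $\tilde B$ gives
$$P=a\det\mathcal H-\operatorname{tr}\big(Y\operatorname{adj}(sI-\tilde N)\tilde B\big)+O(\mu^2R^r).$$
The error collects the terms of degree at least two in $\tilde B$. It is absent when $r=1$.

The matrices $\operatorname{adj}(sI-\tilde N)\psi_j(\tilde N)$ and $\psi_j(s)\operatorname{adj}(sI-\tilde N)$ differ by $a$ times a polynomial matrix of size $O(\mu)$. With $q=Y\operatorname{adj}(sI-\tilde N)e_1=O(\|Y\|)$, we obtain
$$P+\sum_j\psi_jq_j=aw+O(\mu^2R^r),\qquad w=\det\mathcal H+O(\mu\|Y\|). \tag{15}$$

*The case $r=1$.* The first relation in Eq. (15) is exact. Division by the monic polynomial $a$ gives $w=O(1+\varepsilon^{m-1}R)$. By Eq. (14) and Rouché's theorem, $\psi_1$ has a root $s_0=O(\varepsilon)$. At this root,
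$$\tfrac12\le|P(s_0)|=|a(s_0)w(s_0)|\le C\varepsilon^m(1+\varepsilon^{m-1}R).$$
Hence $R\ge c\,\varepsilon^{-(2m-1)}$.

*The case $r\ge2$.* We must show that $\mu^2R^r\ge c$. Suppose that $\mu^2R^r$ is smaller than a sufficiently small constant.

Division by $a$ gives $w=O(1+\mu\|Y\|)$. Evaluating Eq. (15) at zero then shows that $\mu\|Y\|\ge c$. Consequently, $w$ and $\det\mathcal H$ are both $O(\mu\|Y\|)$.

By Jacobi's identity, each $2\times2$ minor of $\operatorname{adj}\mathcal H$ is $\pm\det\mathcal H$ times a minor of $\mathcal H$ of order $r-2$. By the Cauchy–Binet formula, all $2\times2$ minors of $Y$ are therefore $O(\mu\|Y\|R^r)$. Choose an entry with $\|Y_{ik}\|=\|Y\|$. Then
$$Y_{ik}q_j=Y_{jk}q_i+O(\mu\|Y\|R^r).$$
Multiplying Eq. (15) by $Y_{ik}$ gives
$$Y_{ik}(P-aw)+\Psi q_i=O(\mu^2R^r\|Y\|),\qquad \Psi=\sum_j\psi_jY_{jk}. \tag{16}$$

We claim that $\Psi$ has at least $r$ roots of modulus $O(\varepsilon)$, counted with multiplicity. Scale the polynomials $Y_{jk}(\varepsilon t)$ by a common factor to obtain $\hat Y_j(t)$ with $\max_j\|\hat Y_j\|=1$. By Eq. (14), $\Psi(\varepsilon t)$ is a nonzero constant multiple of
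$$\sum_jt^{jr}\hat Y_j(t)+\sum_j\alpha_j\hat Y_j(t)+O(\varepsilon),\qquad \alpha_j=O(1).$$
Each $\hat Y_j$ has degree less than $r$. The terms of the first sum thus occupy disjoint ranges of degrees, all at least $r$, and the second sum has degree less than $r$. So the displayed polynomial has bounded coefficients, and some coefficient of degree at least $r$ has modulus at least $1/2$. Polynomials of bounded degree with these properties form a compact set. By Hurwitz's theorem, they all have $r$ roots in one fixed disc. This proves the claim.

Let $\Pi=s^r+O(\varepsilon)$ be the monic factor of $\Psi$ with these $r$ roots. Rescaling $s=\varepsilon t$ shows that $s^m\equiv O(\varepsilon^{m-r+1})$ modulo $\Pi$. Hence $a\equiv O(\mu)$ and $aw\equiv O(\mu^2R^r)$ modulo $\Pi$.

The polynomial $P$ has a bounded inverse modulo $s^r$, because $P=O(1)$ and $|P(0)|\ge1$. Since $\varepsilon$ and $\mu^2R^r$ are small, $P-aw$ has a bounded inverse modulo $\Pi$. Reducing Eq. (16) modulo $\Pi$, and using $\deg Y_{ik}<r$, we obtain
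$$\|Y\|\le C\mu^2R^r\|Y\|.$$
As $Y\ne0$, this is a contradiction. $\square$

**Theorem 2.** *Suppose that $r=1$ or $n-r>r^2$. For every $\tau\ge\tau_0(n)$ and $0<\sigma\le1$, there is a state sequence of length $\tau$ with $S=\operatorname{diag}(I_{n-r},\sigma I_r)$ and*
$$\Delta^*\ge c_n\,\sigma^{2r/(r+p')}.$$

*Proof.* Choose $\varepsilon$ by $\varepsilon^m=c_0\sigma^{r/(r+p')}$, where $c_0$ is a small constant. Apply Lemma 6 to the coupling $B$ above, and let $A$ be stable.

If $\|\tilde A-A_0\|$ or $\|\tilde B-B\|$ exceeds $\varepsilon^m$, Eq. (12) gives $\Delta(A)\ge c\,\varepsilon^{2m}$. Otherwise, Lemma 7 gives
$$\max(1,\|K\|,\|\Xi\|)\ge c\,\varepsilon^{-mp'/r}.$$
The right side exceeds 1 when $c_0$ is small, so Eq. (12) gives $\Delta(A)\ge c\,\sigma^2\varepsilon^{-2mp'/r}$. Both bounds are of order $\sigma^{2r/(r+p')}$. $\square$

For $r=1$ we have $p'=p$, and the upper and lower bounds match.

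**Corollary 3.** *Let $n\ge2$, $\tau\ge\tau_0(n)$ and $\chi\ge1$. Over all state sequences of dimension $n$, length $\tau$ and condition number $s_1/s_n=\chi$,*
$$c_n\,\chi^{-\frac{2n-2}{3n-4}}\ \le\ \sup\frac{\Delta^*}{s_1^2}\ \le\ C\tau^{18}\,\chi^{-\frac{2n-2}{3n-4}},$$
*where $C$ is an absolute constant.*

**Remark 2.** The sequences in Theorem 2 have $J^2(A_l)\le\|X_1\|_F^2\le n$. The same lower bound therefore holds for the normalized error, with a different $c_n$. For fixed $r\ge2$, the exponents in Theorems 1 and 2 both tend to $2r/(r+2)$ as $n\to\infty$. We have not determined the exact exponent for finite $n$ in that case.

### 5.3 Comparisons with Earlier Methods

For $0<\sigma\le1$, consider the state sequence
$$X=\begin{pmatrix}0&0&0&-1&-1&-1&-1&0&1&3\\ \sigma&-\sigma&0&0&0&0&0&0&0&0\end{pmatrix},$$
for which $s_1/s_2=\sqrt7/\sigma$.

**Theorem 3.** *On this sequence:*

*(a) $\Delta^*<2\sigma$.*

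*(b) In exact arithmetic, each of ZP, BN, LB-1, CG, WLS and DWLS has extra error at least $1/5$.*

*(c) Every stable $A$ with $\Delta(A)\le1/20$ satisfies $\|A\|\ge1/(50\sqrt{\Delta(A)})$.*

*Proof.* We have $X_0X_0^{\mathrm T}=\operatorname{diag}(5,2\sigma^2)$ and $A_l=\operatorname{diag}(6/5,-1/2)$. Therefore
$$\Delta(A)=5(A_{11}-6/5)^2+5A_{21}^2+2\sigma^2A_{12}^2+2\sigma^2(A_{22}+1/2)^2.$$

(a) Keep the diagonal of $A_l$, and take $A_{12}A_{21}=-3/10$ with $5A_{21}^2=2\sigma^2A_{12}^2$. The eigenvalues are $1$ and $-3/10$, and $\Delta(A)=3\sqrt{10}\,\sigma/5<2\sigma$.

(b) A stable diagonal matrix has $A_{11}\le1$, so its extra error is at least $1/5$. It suffices to check that each method returns a diagonal matrix.

For ZP and BN this holds because $F$ and $L$ are diagonal. LB-1 minimizes a strictly convex function over a convex set, and both are invariant under conjugation by $\operatorname{diag}(1,-1)$. Its unique solution is therefore diagonal.

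CG, WLS and DWLS start from $A_l$ and generate the cut $A_{11}\le1$. The next iterate is $\operatorname{diag}(1,-1/2)$, which is stable. Their subsequent interpolations involve only diagonal matrices.

(c) Here $A_{11}\ge11/10$. Evaluating the characteristic polynomial at $A_{11}$ and using stability gives
$$|A_{12}A_{21}|\ge(A_{11}-1)^2\ge1/100.$$
Since $|A_{21}|\le\sqrt{\Delta(A)/5}$, the claimed bound holds for $|A_{12}|$. $\square$

The methods in (b) thus lose a factor of order $s_1/s_2$. By Corollary 1, the cost of stability is $O(s_1s_2)$ for every sequence of this size. Part (c) shows that the improvement has a price: on this family, an optimal stable matrix amplifies some state by $\Omega(\sqrt{s_1/s_2})$ in one step.

## 6 Conclusion

For fixed $n\ge2$ and fixed $\tau\ge\tau_0(n)$, the worst-case cost of stability is of exact order $s_1^2(s_n/s_1)^{(2n-2)/(3n-4)}$. The upper bound is attained by using the weakest component as a controller, and no stable estimator has a better exponent. The polynomial factor in $\tau$ has not been optimized, so the result describes the ill-conditioned regime and does not predict gains on particular benchmarks. It also shows that a small one-step error together with $\rho(A)\le1$ can conceal large transients. Sharpening the dependence on $\tau$, and finding the exact exponent for several weak components in finite dimension, remain open.
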